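\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{span}

\begin{document}
\title{A discrete Farkas lemma at roots of unity, with optimal degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lasserre's discrete Farkas lemma characterizes the solvability of $Ax=b$, $x\in\N^n$, by a polynomial identity whose degree grows with $b$. Let $A\in\Z^{m\times n}$ have rank $m$ and largest $m\times m$ minor $\Delta$ in absolute value. We show that it is enough to impose the identity at the $q$-th roots of unity, and to first order at $1$, separately for each $q$ up to $O(n^{m+4}\Delta^{3/2})$. The degree, and the matrices of the resulting linear programs, are then independent of $b$. The exponent $3/2$ is optimal whenever $m\ge2$ and $n\ge m+2$.
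\end{abstract}

\section{Introduction}

Let $A\in\Z^{m\times n}$ have rank $m$ and columns $A_j$, and let $b\in\Z^m$. We ask when the system
\begin{equation}\label{sys}
Ax=b,\qquad x\in\N^n
\end{equation}
is solvable. We write $\Delta$ for the largest absolute value of an $m\times m$ minor of $A$.

\medskip
{\bf Contribution.}
For nonnegative $A$ and $b$, Lasserre \cite{las} proved that (\ref{sys}) is solvable if and only if there are polynomials $Q_j$ with nonnegative real coefficients such that
\begin{equation}\label{res}
R(z):=z^b-1-\sum_{j=1}^nQ_j(z)(z^{A_j}-1)
\end{equation}
vanishes identically. His bound on their degree is $\sum_ib_i-\min_j\sum_iA_{ij}$, and an exact identity forces such growth with $b$. He treats negative entries by enlarging the system, under a compactness assumption.

We ask much less of $R$. Say that $b$ passes the \emph{test} $T_q$ if there are polynomials $Q_j$ with nonnegative coefficients, of degree less than $q$ in each variable, such that
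\begin{equation}\label{test}
R(z)=0\ \text{ whenever } z_1^q=\dots=z_m^q=1,
\qquad \nabla R(1,\dots,1)=0.
\end{equation}
We prove that (\ref{sys}) is solvable if and only if $b$ passes $T_q$ for every
\begin{equation}\label{qstar}
q\le q^*:=3\cdot10^4\,n^{m+4}\Delta^{3/2}.
\end{equation}
No sign or compactness assumption is needed. We also give unsolvable systems, with two equations and four unknowns, that pass $T_q$ for all $q\le\Delta^{3/2}/6$. So for fixed $m\ge2$ and $n\ge m+2$, the degree required by these tests is of order exactly $\Delta^{3/2}$.

The test $T_q$ combines a group relaxation in the sense of Gomory \cite{gom} with Lagrange multipliers. Bell \cite{bell} and Bell and Shapiro \cite{bs} showed that some finite group makes this combination exact for a bounded integer program. The closest earlier result is the polyhedrality theorem of Cslovjecsek et al.\ \cite{cklpp}. In our terms, it provides a modulus $q$, depending only on $A$, for which $T_q$ is exact. Eisenbrand and Rothvoss \cite{er} extended it to integer hulls. Ligthart \cite{lig} extended it to separable convex objectives, with modulus $2^{O((\sqrt m\,a)^m)}$ for entries bounded by $a$. This is exponential in the Hadamard bound for $\Delta$.

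These authors use one modulus for all $b$. We let the decisive modulus vary in a list known in advance, and determine how long that list must be. Proximity \cite{cgst} alone leads to the order $\Delta^2$. No theorem that closes the duality gap for all objectives can beat that order (see \S\ref{disc}), so the exponent $3/2$ is specific to the Farkas question.

\medskip
{\bf Methodology.}
After the rounding argument of \cite{cgst}, only the right-hand sides on one line through $b$ matter. Their real solutions form a polytope with a height function, and we must move its points to height zero by integer steps. A point that cannot be moved gives a direction of small width, by the flatness theorem. At the scale $\Delta^{3/2}$ these directions essentially agree, by a determinant argument in the spirit of the Davenport--Schmidt simplex lemma. The modulus is then built from the heights of two edges that are extreme in this direction.

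\section{Notation and preliminary results}

A prime on a matrix or a multiplier denotes transposition. Inequalities and absolute values of vectors are taken coordinatewise. A \emph{circuit} of a subspace is a nonzero vector of minimal support. A sum of vectors is \emph{conformal} if no two terms have opposite signs in any coordinate. We use three standard facts.

\begin{itemize}
\item[(F1)] Every vector of a subspace of dimension $d$ is a conformal sum of at most $d$ circuits \cite{rock}.
\item[(F2)] Let $C\in\Z^{k\times n}$ have rank $k$ and $k\times k$ minors bounded by $\Delta$. Every circuit of $\ker C$ can be scaled to have integer entries bounded by $\Delta$. The lattice generated by independent columns of $C$ has index at most $\Delta$ among the integer points of their span. Both statements follow by completing to a basis.
\item[(F3)] If a nonempty compact convex set in a $d$-dimensional space misses a translate of a lattice of rank $d$, then some nonzero linear form, integral on the lattice, varies by at most $d^{5/2}$ on the set. This is the flatness theorem \cite[\S VII.8]{bar}; a set with empty interior is first thickened slightly.
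\end{itemize}

\subsection{Preliminary result}

Let $S_q(b):=\{Ax:x\in\N^n\}\cap(b+q\Z^m)$. Call $F:\Z^m\to\R$ \emph{quasilinear of period $q$} if it is the sum of a linear form and a $q\Z^m$-periodic function. Call it \emph{monotone} if $F(v+A_j)\ge F(v)$ for all $v$ and $j$. The next statement is the usual flow description of a group relaxation.

\begin{proposition}\label{flow}
The vector $b$ passes $T_q$ if and only if $b\in\conv S_q(b)$, and if and only if $F(b)\ge F(0)$ for every monotone quasilinear $F$ of period $q$.
\end{proposition}

\begin{proof}
The first condition in (\ref{test}) says that $R$ becomes zero when exponents are reduced modulo $q$. Equivalently, the coefficients $Q_{j\alpha}$ form a unit flow from $0$ to $b$ on the arcs $\alpha\to\alpha+A_j$ of $(\Z/q\Z)^m$. The second condition reads $\sum_jQ_j(1,\dots,1)A_j=b$.

A unit flow is a convex combination of paths plus a nonnegative combination of cycles. Summing the $A_j$ along a path gives a point of $S_q(b)$. A cycle gives a vector $c$ with $S_q(b)+\N c\subseteq S_q(b)$, so adding $\R_+c$ preserves the convex hull. Hence $T_q$ implies $b\in\conv S_q(b)$. Conversely, each $x\in\N^n$ with $Ax\in S_q(b)$ gives a walk with $Q_j(1,\dots,1)=x_j$, and we average such walks.

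The last equivalence is the classical Farkas lemma. The multipliers of the flow equations give the periodic part of $F$, and the other $m$ multipliers give its linear part. \qed
\end{proof}

\section{Main result}

\subsection{The degree bound}

\begin{theorem}\label{main}
Let $A\in\Z^{m\times n}$ have rank $m$, let $b\in\Z^m$, and let $q^*$ be as in (\ref{qstar}). The following are equivalent.

{\rm(i)} The system $Ax=b$ has a solution in $\N^n$.

{\rm(ii)} For each positive integer $q\le q^*$ there are polynomials $Q_j$ with nonnegative coefficients, of degree less than $q$ in each variable, that satisfy (\ref{test}).

{\rm(iii)} Every monotone quasilinear $F$ of period at most $q^*$ has $F(b)\ge F(0)$.
\end{theorem}

The proof occupies \S\ref{proof}.

\subsection{Optimality of the exponent}

\begin{theorem}\label{low}
Let $m\ge2$, $n\ge m+2$ and $a\ge4$ be integers. There are $A\in\N^{m\times n}$ and $b\in\N^m$, with $\Delta=(2a+1)^2$, such that (\ref{sys}) has no solution but $b$ passes $T_q$ for all $q\le\Delta^{3/2}/6$.
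\end{theorem}

\begin{proof}
We may append an identity block and repeat columns, so it suffices to treat $m=2$, $n=4$. Put $K=2a^2-a-1$ and
\[
A=\begin{pmatrix}1&1&1&1\\0&4a^2&1&(2a+1)^2\end{pmatrix},\qquad
b=\begin{pmatrix}6a-3\\a-2+4aK\end{pmatrix}.
\]
With $\ell=x_3+x_4$, the values of the second row allowed by the first equation are
\begin{equation}\label{vals}
\ell+4a\big(ax_2+(a+1)x_4\big),\qquad 0\le x_4\le\ell,\quad 0\le x_2\le6a-3-\ell.
\end{equation}
Note that $K\equiv-1\pmod a$ and $K\equiv2\pmod{a+1}$. The value $b_2$ requires $\ell=a-2$ or $\ell=5a-2$. The first choice forces $x_4\equiv a-1\pmod a$ with $x_4\le a-2$. The second forces $x_2\equiv a\pmod{a+1}$ with $x_2\le a-1$. So (\ref{sys}) has no solution.

Now let $0<|s|\le2a^3$, and write $b_2+s=\ell+4aK_1$ with $a-2\le\ell\le5a-3$. If $\ell=a-2$ and $K_1\equiv-1\pmod a$, then $K_1\not\equiv2\pmod{a+1}$, because $0<|K_1-K|<a(a+1)$. In this case replace $(\ell,K_1)$ by $(5a-2,K_1-1)$. In all cases $a^2\le K_1<3a^2$.

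We solve $ax_2+(a+1)x_4=K_1$. If $\ell\le3a-2$, take $x_4=K_1\bmod a$, so that $0\le x_2\le3a-1$. Otherwise take $x_2=(-K_1)\bmod(a+1)$, so that $0\le x_4\le3a-1$. Either way the bounds in (\ref{vals}) hold.

Thus $b\pm(0,q)\in S_q(b)$ for all $q\le2a^3$, and $2a^3\ge\Delta^{3/2}/6$. Proposition~\ref{flow} finishes the proof. \qed
\end{proof}

\subsection{Discussion}\label{disc}

(a) The test $T_q$ is a linear program with $nq^m$ variables and $q^m+m$ equations, in which $b$ appears only on the right-hand side. For $q=1$, condition (iii) is the classical Farkas condition. An exact identity $R=0$ gives every $T_q$, by reducing the exponents of the $Q_j$ modulo $q$. So Theorem~\ref{main} strengthens the hard implication of \cite{las}.

(b) Our results concern the degree of certificates. They do not give a faster algorithm than those of \cite{ew,jr}, and we do not claim that the dependence of $q^*$ on $m$ and $n$ is optimal.

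(c) Optimization needs moduli of order $\Delta^2$, even for one equation. Minimize $x_3$ for $A=(2a,\,2a+1,\,a)$ and $b=4a^2-2a-1$, where $a\ge3$. Let $S$ be the semigroup generated by $2a$ and $2a+1$. By the symmetry of semigroups with two generators, exactly one of $s$ and $b-s$ lies in $S$, for every integer $s$. So the optimal value is $1$.

Let $q\le a^2/2$. The remainder of $s\in S$ modulo $2a$ is at most $s/2a$. Since $2(a+q)-(a+2q)=a$, the numbers $a+q$ and $a+2q$ cannot both lie in $S$. Hence $b-a-jq\in S$ for some $j\in\{1,2\}$. Also $b+q\in S$. A convex combination of the two corresponding walks solves (\ref{test}) with $Q_3(1)<1$.

\section{Proof of Theorem \ref{main}}\label{proof}

By Proposition~\ref{flow}, only (ii) $\Rightarrow$ (i) remains. We deduce it from the next proposition, which is proved in \S\S\ref{slices}--\ref{round}.

\begin{proposition}\label{line}
Let $C\in\Z^{k\times n}$ have rank $k$ and $k\times k$ minors bounded by $\Delta$. Let $u\in\Z^k$ be primitive and $\beta\in\R^k$. Put $P(\theta)=\{x\in\R^n_+:Cx=\beta+\theta u\}$, and assume that $P=\bigcup_{\theta\in\R}P(\theta)$ is bounded. Then there is an integer $q$ with $0<|q|\le26112\,n^{k+4}\Delta^{3/2}$ such that
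\[
P(-jq)\subseteq P(0)+\Z^n\qquad(j=1,2,\dots).
\]
\end{proposition}

\subsection{Reduction to a line}

For an index set $J$ with complement $N$, let $\Omega_J=\{x\in\R^n:Ax=b,\ x_N\ge0\}$. By $T_1$, these sets are nonempty. Start from $J=\emptyset$, and keep adding an index $j\in N$ as long as some $x\in\Omega_J$ has $x_j\ge n\Delta$.

Suppose that at such a step $\Omega_{J\cup\{j\}}$ has an integer point $\tilde x$. By (F1) and (F2), write $x-\tilde x=\sum\nu_ig^i$ conformally, with $\nu_i\ge0$ and integer circuits bounded by $\Delta$. Then $\tilde x+\sum\lfloor\nu_i\rfloor g^i$ lies coordinatewise between $\tilde x$ and $x$, within $n\Delta$ of $x$. So it is an integer point of $\Omega_J$. It therefore suffices to find an integer point in the final $\Omega_J$.

Let $U:\Z^m\to\Z^k$ be a surjective homomorphism with kernel $\Z^m\cap\lin A_J$. Let $\tau$ be the index in this kernel of the lattice generated by a maximal independent set of columns of $A_J$. Put
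\[
C=UA_N,\qquad \beta=Ub/\tau,\qquad D=\Delta/\tau\ge1.
\]
Up to sign, $\tau$ times a $k\times k$ minor of $C$ is an $m\times m$ minor of $A$. So these minors of $C$ are bounded by $D$. The set $P_0=\{\xi\ge0:C\xi=\beta\}$ consists of the points $x_N/\tau$ with $x\in\Omega_J$, so $\|\xi\|_1\le n^2D$ on it.

For $q=\tau q_1\le q^*$, Proposition~\ref{flow} gives points $x^i\in\N^n$ with $Ax^i=b+qv^i$, where the $v^i$ are integral and have a positive combination equal to zero. Put $\xi^i=x^i_N/\tau$ and $w^i=Uv^i$, so that $C\xi^i=\beta+q_1w^i$. It suffices to show that
\begin{equation}\label{goal}
\xi^i+v\in P_0\quad\text{for some $i$ and some integer vector $v$.}
\end{equation}
Indeed, $q_1v^i+A_Nv$ then lies in $\ker U$, so $\tau(q_1v^i+A_Nv)=A_J\tilde v$ with $\tilde v$ integral, and $(x^i_J-\tilde v,\,x^i_N+\tau v)\in\Omega_J$. In particular we are done if some $w^i=0$, and we may assume $k\ge1$.

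Call $w\in\Z^k$ \emph{short} if $w=Cv$ for a real $v$ with $\|v\|_1\le\frac23D^{-1/2}$. Two independent short vectors, completed by $k-2$ columns of $C$, would have a nonzero integer determinant of absolute value at most $4/9$. So the short vectors lie on a line.

We take $q_1$ to be the least multiple of $q_0$ that is at least $3n^2D^{3/2}$, where $q_0$ is specified below. In each case $\tau q_1\le q^*$. By linear programming duality, there is $\lambda$ with $\lambda'C_j\ge1$ for all $j$ and $\lambda'\beta\le n^2D$. Choose $i$ with $\lambda'w^i\le0$. Then $\|\xi^i\|_1\le n^2D$, and comparison with a point of $P_0$ shows that $w^i$ is short. If $0$ is the only short vector, take $q_0=1$. Otherwise let $u$ be a primitive short vector.

Suppose first that $u$ or $-u$, say $u$, lies in $\cone C$. By Carath\'eodory's theorem and (F2), $Cv=q_0u$ for an integer vector $v\ge0$ and an integer $1\le q_0\le D$. Since $\lambda'u>0$, we have $w^i\in-\N u$. Adding a multiple of $v$ to $\xi^i$ gives (\ref{goal}).

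Suppose now that $\pm u\notin\cone C$. Then the set $P$ of Proposition~\ref{line} is bounded, and the cone $\cone C+\R u$ has lineality space $\R u$. Each of its facets is given by an integral form $\gamma(w)=\pm\det(w,u,C_{j_1},\dots,C_{j_{k-2}})$ that is nonnegative on the cone. Multilinearity gives
\[
\gamma(\beta)\le n^2D\cdot\tfrac23D^{-1/2}\cdot D<q_1.
\]
For every $i$ we have $\gamma(\beta)+q_1\gamma(w^i)\ge0$, and so $\gamma(w^i)\ge0$. A positive combination of these numbers is zero, so they all vanish. Hence all $w^i$ lie in $\Z u$. Either one of them is zero or both signs occur. Let $q_0$ be the absolute value of the integer given by Proposition~\ref{line}, with $D$ in place of $\Delta$. Then (\ref{goal}) follows.

\subsection{Slices}\label{slices}

From now on we use the notation of Proposition~\ref{line}. Put
\[
\omega=2n^3,\quad h=2\omega\sqrt\Delta,\quad H=24nh,\quad L=4n\Delta H,\quad M=2n^{k-1}L.
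\]
The bound to be proved is $|q|\le34M$. If $P(\theta)$ is empty for all $\theta\ge2M$, or for all $\theta\le-2M$, then one of $q=\pm\lceil2M\rceil$ works. So assume that $P(\theta)\ne\emptyset$ for $|\theta|\le2M$. As $P$ is bounded, $n\ge2$ and $\beta\notin\R u$.

Let $V=\{v:Cv\in\R u\}$ and $\Gamma=V\cap\Z^n$. Fix a linear form $t$ on $\R^n$, the \emph{height}, with $t=\theta$ on $P(\theta)$ and $Cv=t(v)u$ on $V$. It is integral on $\Gamma$. By (F2), a primitive vector of $\Gamma$ supported on independent columns has $|t|\le\Delta$.

The polytope $P$ has at most $\binom n{k-1}\le n^{k-1}$ vertices. So there are closed intervals $I^-\subseteq[-2M,-M]$ and $I^+\subseteq[M,2M]$, of length $L$, whose interiors contain no height of a vertex. Let $I=\conv(I^-\cup I^+)$. Let $E^\pm$ be the set of primitive directions, taken with positive height, of the edges of $P$ that cross $I^\pm$. These vectors are supported on independent columns. Put $E=E^-\cup E^+$ and $W_*=\lin E$.

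For a linear form $c$, let $\psi(c,\theta)$ be its maximum on $P(\theta)$. This is concave in $\theta$. On $I^\pm$ it is also a maximum of affine functions, one for each crossing edge. So it is affine there, with slope $s^\pm(c)=c(y)/t(y)$ for some $y\in E^\pm$. The function $s^\pm$ is continuous, and it takes finitely many values on each coset of $W_*^\perp$. Hence \emph{$s^\pm(c)$ depends only on the restriction of $c$ to $W_*$}.

Say that $y\in E^\pm$ \emph{supports} $c$ if $c$ lies in the closure of the interior of the set $\{\tilde c:s^\pm(\tilde c)=\tilde c(y)/t(y)\}$. On each side, finitely many such closed sets cover all forms, so every form is supported by some $y$. Every $y$ supports some form, because its edge meets $P(\theta)$ in a vertex. The relation is unchanged if we multiply $c$ by a positive number or add an element of $\R t+W_*^\perp$.

A \emph{slice} through $x\in P$ is a set $\Sigma=P\cap(x+W)$, where $W$ is a rational subspace with $W_*\subseteq W\subseteq V$. Write $\Sigma(\theta)=\Sigma\cap P(\theta)$ and $W^0=W\cap\ker C$.

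\begin{lemma}\label{slice}
Let $\Sigma$ be a slice.

{\rm(a)} $\Sigma(\theta)\ne\emptyset$ for $\theta\in I$. On $I^\pm$, the maximum of $c$ over $\Sigma(\theta)$ is affine in $\theta$ with slope $s^\pm(c)$.

{\rm(b)} If $y\in E^\pm$ supports $c$, then $\Sigma$ contains a segment parallel to $y$, with set of heights $I^\pm$, whose points maximize $c$ in $\Sigma$ at their own height. Its midpoint is at least $L|y|/(2t(y))$.
\end{lemma}

\begin{proof}
(a) For $\eta\in W^\perp$ we have $s^\pm(\eta)=0$, so the concave function $\psi(\eta,\cdot)$ is maximal throughout $I$. Thus $\psi(\eta,\theta)\ge\eta(x)$ for $\theta\in I$, and $P(\theta)$ meets $x+W$ by separation. By duality, the maximum of $c$ over $\Sigma(\theta)$ is $\min_{\eta\in W^\perp}\big(\psi(c+\eta,\theta)-\eta(x)\big)$. All these functions have slope $s^\pm(c)$ on $I^\pm$.

(b) Take a generic $\tilde c$ in the open set above. Its maximizers at the two ends of $I^\pm$ are gradients of support functions. By (a) they differ by $L\nabla s^\pm(\tilde c)=Ly/t(y)$. Let $\tilde c\to c$ and use compactness. The last claim holds because both endpoints are nonnegative. \qed
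\end{proof}

Let $p\in\Sigma$ have height in $I$, and join it to any point of $\Sigma$ at the end of $I$ on the other side of $0$. The segment meets $\Sigma(0)$ in a convex combination that gives $p$ weight at least $1/3$. We call this \emph{moving $p$ to height zero}.

Say that $g\in W^0$ \emph{fits $\nu$ times} in $\Sigma$ if $p\ge\nu|g|$ for some $p\in\Sigma$ with height in $I$.

\subsection{Blocked points}

Call $x\in P$ \emph{blocked} if $t(x)\in t(\Gamma\cap W_*)$ and $x\notin P(0)+\Z^n$. If there is no blocked point, take $q=t(y)$ for any $y\in E$. Otherwise fix a blocked point $x_0$.

In a slice through a blocked point, $\Sigma(0)$ misses a translate of $\Gamma\cap W^0$ lying in the same coset of $W^0$. In particular $W^0\ne\{0\}$. By (F3), there is a linear form $f$, nonzero on $W^0$ and integral on $\Gamma\cap W^0$, that varies by at most $n^3$ on $\Sigma(0)$. As $\Gamma\cap W^0$ is a direct summand of $\Gamma\cap W$, we may take $f$ integral on $\Gamma\cap W$. Call $f$ a \emph{flat form} of $\Sigma$. Moving to height zero gives
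\begin{equation}\label{fit}
|f(g)|\le\omega/\nu\qquad\text{if $g$ fits $\nu$ times in $\Sigma$.}
\end{equation}

Let $f_*$ be a flat form of $P\cap(x_0+W_*)$, and put $\Theta^\pm=s^\pm(f_*)+s^\pm(-f_*)$. After replacing $u$ by $-u$ if necessary, which swaps the two intervals, we may assume that $\Theta^-+\Theta^+\ge0$. Choose $y,\bar y\in E^-$ supporting $f_*$ and $-f_*$ respectively, with heights $e$ and $\bar e$. The two numbers $s^-(c)-s^+(c)$, for $c=\pm f_*$, are nonnegative, and their sum is $\Theta^--\Theta^+\le2\Theta^-$. Thus
\begin{equation}\label{orient}
s^-(c)-s^+(c)\le2\Big(\frac{f_*(y)}e-\frac{f_*(\bar y)}{\bar e}\Big)\qquad(c=\pm f_*).
\end{equation}

Since $f_*$ is not a multiple of $t$ on $W_*$, there is $y^\circ\in E$ such that $f_*/t$ is not constant on $\{y,\bar y,y^\circ\}$. For $x\in P$, average three midpoints from Lemma~\ref{slice} and move to height zero. This gives a point $c_x\in P(0)\cap(x+W_*)$ with
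\begin{equation}\label{centre}
c_x\ge\frac L{18}\Big(\frac{|y|}e+\frac{|\bar y|}{\bar e}+\frac{|y^\circ|}{t(y^\circ)}\Big).
\end{equation}

\begin{lemma}\label{key}
There is an integer $1\le\kappa\le h$ with the following property. Let $x$ be blocked, and let $\hat x=x+ly+\bar l\bar y$ have height $0$, where $l\in\Z$, $\bar l\in\kappa\Z$ and $\bar l\bar e\ge16M$. Then $f_*(\hat x-c_x)<0$.
\end{lemma}

This lemma implies Proposition~\ref{line}. Exchanging $(y,f_*)$ with $(\bar y,-f_*)$ gives a second integer $\bar\kappa$, with the opposite strict inequality. Let $l\in\bar\kappa\N$ and $\bar l\in\kappa\N$ be least with $le\ge16M$ and $\bar l\bar e\ge16M$. Put
\[
q=le+\bar l\bar e\le32M+2h\Delta\le34M.
\]
A point $x\in P(-jq)$ outside $P(0)+\Z^n$ would be blocked. Then $\hat x=x+jly+j\bar l\bar y$ would satisfy both inequalities, which is impossible. It remains to prove Lemma~\ref{key}.

\subsection{Projection along $y$}

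Let $Y$ be the support of $y$, and put
\[
\pi(v)=v-\frac{t(v)}e\,y,\qquad\Lambda=\pi(\Gamma),\qquad r=\frac{he}\Delta\le h .
\]
Vectors of $\Lambda$ have integer entries outside $Y$. Note that $e\omega/r=\sqrt\Delta/2$.

\begin{lemma}\label{dec}
Every vector of $\ker C$ is a sum of at most $n$ terms $\nu_ig^i$, conformal outside $Y$, with $\nu_i\ge0$, $g^i\in\Lambda$ and $r\|g^i\|_\infty\le h$.
\end{lemma}

\begin{proof}
The columns indexed by $Y$ are independent, so deleting these coordinates is injective on $\ker C$. Apply (F1) to the image, and consider a circuit with support $Z$. The vectors of $\Gamma$ supported in $Y\cup Z$ form a lattice of rank two, with a basis $y,v$. The circuit lifts to a multiple of $\pi(v)$.

If $\pi(v)_j\ne0$, the columns indexed by $B=(Y\cup Z)\setminus\{j\}$ are independent, and their span contains $C_j$ and $u$. The map $w\mapsto(w_j,t(w))$ sends our rank two lattice onto
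\[
\{(\alpha,\theta)\in\Z^2:\theta u-\alpha C_j\in C_B\Z^B\},
\]
which has index at most $\Delta$ by (F2). This index equals $|ev_j-t(v)y_j|=e|\pi(v)_j|$. So $\|\pi(v)\|_\infty\le\Delta/e=h/r$. \qed
\end{proof}

Call a term \emph{long} if $\nu_i\ge2r$. The other terms sum to a vector of maximum norm at most $2nh=H/12$.

If $f$ is integral on $\Gamma\cap W$, then $\phi=ef$ is integral on $\Lambda\cap W$, and
\begin{equation}\label{int}
\phi(g)\tilde g-\phi(\tilde g)g\in\Gamma\qquad(g,\tilde g\in\Lambda\cap W).
\end{equation}
Indeed, for $g=\pi(v)$ and $\tilde g=\pi(\tilde v)$, this is the projection of an integer vector whose height $e\big(f(v)t(\tilde v)-f(\tilde v)t(v)\big)$ is a multiple of $e$.

Averaging two midpoints from Lemma~\ref{slice} shows that each vector of $\pi(E)$ fits $H$ times in every slice. Choose $y_*\in\{\bar y,y^\circ\}$ such that $g_*=\pi(y_*)$ has $f_*(g_*)\ne0$.

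\begin{lemma}\label{uniq}
Let $f,\tilde f$ be flat forms of slices $\Sigma,\tilde\Sigma$. Then $f(g_*)\ne0$. If $g\in\Lambda$ fits $r$ times in both slices, then $f(g)/f(g_*)=\tilde f(g)/\tilde f(g_*)$. For the first claim, assume that $W^0$ is spanned by vectors of $\Lambda$ that fit $r$ times in $\Sigma$; for the second, assume this of both slices.
\end{lemma}

\begin{proof}
By (\ref{fit}), one of the spanning vectors $g$ has $1\le|\phi(g)|\le\sqrt\Delta/2$. If $f(g_*)=0$, then $\phi(g)g_*\in\Gamma\cap W_*$ by (\ref{int}). So $\phi(g)f_*(g_*)$ is a nonzero integer. But its absolute value is at most $\omega\sqrt\Delta/(2H)<1$.

For the second claim, $\tilde f\big(\phi(g)g_*-\phi(g_*)g\big)$ is an integer by (\ref{int}). By (\ref{fit}), its absolute value is at most $2e\omega^2/(rH)<1$. So it is zero. \qed
\end{proof}

The subspace $W_*$ has the spanning property of Lemma~\ref{uniq}. \emph{For each blocked $x$, fix a maximal $W$ with this property}, its slice $\Sigma$, and a flat form $f$ such that $f(g_*)$ has the sign of $f_*(g_*)$. By maximality,
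\begin{equation}\label{max}
p\in\Sigma,\ \ t(p)\in I,\ \ g\in\Lambda,\ \ p+2rg\ge0
\ \Longrightarrow\ g\in W\text{ and $g$ fits $r$ times.}
\end{equation}

By Lemma~\ref{uniq}, $f$ is a positive multiple of $f_*$ on $W_*^0$. So $y$ supports $f$, and (\ref{orient}) holds with $f$ in place of $f_*$. Let $p^*$ be the midpoint that Lemma~\ref{slice}(b) gives for $y$ and $f$. It is at least $H$ on $Y$. Define the \emph{depth} of $p\in x+W$ by
\[
d(p)=\phi\big(\pi(p^*-p)\big).
\]
The maximum of $f$ on $\Sigma(\theta)$ is concave in $\theta$, so $d\ge0$ on $\Sigma$. Applying this to $p^*+\varepsilon(p-p^*)$ for small $\varepsilon>0$ gives
\begin{equation}\label{depth}
d(p)\ge0\qquad\text{whenever $p\in x+W$ is nonnegative outside $Y$.}
\end{equation}
The objects attached to $x_0$ are denoted by $W_0,\Sigma_0,f_0,\phi_0,p_0^*$.

\subsection{A direction common to all blocked points}

Put $\bar g=\pi(\bar y)$. For a blocked $x$, put $\delta=-8M\phi(\bar g)/\bar e$. This is nonnegative by (\ref{orient}).

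\begin{lemma}\label{common}
There is $g_1\in\Lambda$ such that the following holds for every blocked $x$. We have $g_1\in W$ and $1\le-\phi(g_1)\le r$. Moreover, some $p\in\Sigma(0)$ has $d(p)\le\delta$ and
\begin{equation}\label{room}
p+\sigma g_1\ge H/12\ \text{ on }\ Y_1:=Y\cup\{j:(g_1)_j<0\}\qquad(0\le\sigma\le H/6).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction in $\Sigma_0$.} Take an edge of $P$ with direction $y_*$ that crosses $I^-$ or $I^+$, and a form $c$ maximized on $P$ exactly along this edge. Let $p_2$ maximize $c$ among the points of $\Sigma_0$ with depth zero and height in $I$. Choose $p_3$ on the edge, with height in $I$ and $|t(p_3-p_2)|\ge L/2$.

Apply (F1) to $p_3-p_2$ in $V$, treating $t$ as an additional coordinate. Some term $\nu v$, with $v\in\Gamma$ primitive and $\nu>0$, has $\nu|t(v)|\ge L/(2n)$. This circuit is supported on independent columns, so $|t(v)|\le\Delta$ and $\nu\ge2H$. Both $p_2+\nu v$ and $p_3-\nu v$ lie in $P$ and have height in $I$.

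Put $g_1=\pi(v)$ and $p_0=(p_2+p_0^*)/2$. Then $p_0$ has depth zero in $\Sigma_0$, and for $0\le\sigma\le H$,
\begin{equation}\label{ref}
p_0+\sigma g_1=\tfrac12(p_2+2\sigma v)+\tfrac12\big(p_0^*-2\sigma t(v)y/e\big)\ge\frac{L|y|}{8e}\ge H|y| .
\end{equation}
So $g_1\in W_0$ by (\ref{max}), and $f_0(g_1)\le0$ by (\ref{depth}). Suppose that $f_0(g_1)=0$. Then $p_2+\nu v$ has depth zero, so $c(v)\le0$, and $p_3-\nu v$ lies on the edge. Thus $v$ is parallel to $y_*$, which contradicts $f_0(g_*)\ne0$. Hence $f_0(g_1)<0$.

\emph{Transfer to $\Sigma$.} Decompose $\pi(p_0-p^*)=\sum\nu_ig^i$ by Lemma~\ref{dec}. For a long term, $p^*+2rg^i$ and $p_0-2rg^i$ are nonnegative: outside $Y$ by conformality, and on $Y$ because $2h\le H$. By (\ref{max}), $g^i$ fits $r$ times in both slices. By (\ref{depth}), $f(g^i)\le0\le f_0(g^i)$. Lemma~\ref{uniq} forces both values to vanish.

Subtract the terms that are not long from $p_0$, and call the result $p_1$. It lies in $x+W$, has depth zero and height $t(p_0)$, and is nonnegative outside $Y$. It is within $H/12$ of $p_0$. By (\ref{ref}) and the integrality of $g_1$ outside $Y$, we have $p_0+\sigma g_1\ge H/2$ on $Y_1$ for $0\le\sigma\le H/2$. So $p_1+\sigma g_1\ge H/4$ on $Y_1$ for these $\sigma$, and $p_1\in\Sigma$. By (\ref{max}), $g_1\in W$, and it fits $H/4$ times. Lemma~\ref{uniq} and (\ref{fit}) give $1\le-\phi(g_1)\le4e\omega/H\le r$.

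Finally, move $p_1$ to height zero, using a maximizer of $f$ at the opposite end of $I$. The resulting point $p$ satisfies (\ref{room}). By concavity, that maximizer has depth at most $4Me\big(s^-(f)-s^+(f)\big)$, which is at most $\delta$ by (\ref{orient}). So $d(p)\le\delta$. \qed
\end{proof}

\subsection{Rounding: proof of Lemma \ref{key}}\label{round}

Take $\kappa=-\phi_0(g_1)$. Let $x$ and $\hat x$ be as in the lemma, and suppose that $f_*(\hat x-c_x)\ge0$. Then
\begin{equation}\label{two}
d(x)+2\delta\le d(x)-\bar l\phi(\bar g)=d(\hat x)\le d(c_x).
\end{equation}
We shall find a point of $\hat x+\Gamma$ in $P(0)$, contradicting that $x$ is blocked. Let $p$ be given by Lemma~\ref{common}, and put $\kappa_1=-\phi(g_1)$ and $p^+=p+(H/12)g_1$.

\medskip
\emph{Case 1: $d(\hat x)\le d(p^+)$.} Then $d(\hat x)\le\delta+H\kappa_1/12$, so (\ref{two}) gives $d(\hat x)\le H\kappa_1/6$.

Decompose $p-\pi(x)=\sum\nu_ig^i$ by Lemma~\ref{dec}. For a long term, $p-2rg^i\ge0$, so $g^i\in W$ by (\ref{max}). Put
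\[
x_1=\pi(x)+\sum_{\text{long}}\lfloor\nu_i/\kappa_1\rfloor\,\kappa_1g^i .
\]
This point is nonnegative outside $Y$, and it is within $H/12$ of $p$ because $\kappa_1\le r$. Let $g^-$ be the part of the displayed sum formed by the terms with $f(g^i)<0$. The point $p-g^-$ is nonnegative outside $Y$, so (\ref{depth}) gives $-\phi(g^-)\le d(p)\le\delta$. Therefore
\[
0\le d(x_1)\le d(x)+\delta\le d(\hat x).
\]
Let $\sigma=(d(\hat x)-d(x_1))/\kappa_1\in[0,H/6]$. By (\ref{room}), $x_1+\sigma g_1\in P(0)$.

It remains to check the lattice condition. By (\ref{int}), the vectors $\kappa_1g^i+\phi(g^i)g_1$, for long terms, lie in $\Gamma\cap\ker f$. So does $\kappa\bar g+\phi_0(\bar g)g_1$, by (\ref{int}) for $f_0$ and Lemma~\ref{uniq}. Since $\hat x=\pi(x)+\bar l\bar g$ and $\kappa$ divides $\bar l$, we get $\hat x-x_1\in\R g_1+(\Gamma\cap\ker f)$. Applying $\phi$ shows that the coefficient of $g_1$ is $\sigma$. Hence $x_1+\sigma g_1\in\hat x+\Gamma$.

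\medskip
\emph{Case 2: $d(p^+)<d(\hat x)\le d(c_x)$.} By (\ref{room}) and (\ref{centre}), we have $p^+\ge2nh|g_1|$ and $c_x\ge2nh|g_*|$. So the segment $[p^+,c_x]$ contains a point $p_4\in\Sigma(0)$ with $f(p_4)=f(\hat x)$ and $p_4\ge nh|g|$, for some $g\in\{g_1,g_*\}$. Note that $0<|\phi(g)|\le e\omega/(nh)$.

Choose a basis $b^1,\dots,b^s\in\Lambda$ of $W^0$ whose members fit $r$ times. Then $|\phi(b^i)|\le\sqrt\Delta/2$. Averaging and moving to height zero gives $p_5\in\Sigma(0)$ with $p_5\ge\frac r{3n}\sum|b^i|$. Put $\mu=3n|\phi(g)|/r$, which is at most $1/2$, and
\[
p_6=(1-\mu)p_4+\mu p_5+\sigma g,
\]
where $\sigma$ is chosen so that $f(p_6)=f(\hat x)$. Since $f$ is a flat form, $|\sigma|\le\mu e\omega/|\phi(g)|=\frac32n\sqrt\Delta$.

The vectors $\phi(g)b^i-\phi(b^i)g$ lie in $\Gamma$ by (\ref{int}). They span $W^0\cap\ker f$, which contains $p_6-\hat x$. Expand $p_6-\hat x$ in these vectors and round the coefficients down. This gives a point of $\hat x+\Gamma$, of height zero, that is at least
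\[
p_6-\sum_i\big(|\phi(g)|\,|b^i|+|\phi(b^i)|\,|g|\big)\ \ge\ \Big(\frac{nh}2-2n\sqrt\Delta\Big)|g|\ \ge\ 0 .
\]
This proves Lemma~\ref{key}, and with it Proposition~\ref{line} and Theorem~\ref{main}. \qed

\end{document}
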